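# ON THE CONVERGENCE AND THE OPTIMAL PARAMETERS OF THE GENERALIZED SOR-LIKE METHOD FOR NONSYMMETRIC SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Shao characterized the convergence of the generalized SOR-like method when the preconditioned Schur complement has real eigenvalues of one sign. We allow complex eigenvalues and decide exactly for which spectra convergent real parameters exist. Our main result concerns problems whose leading block has a positive definite symmetric part $H$ and sector angle at most $\varphi\in(0,\pi/2)$. The preconditioner is symmetric positive definite and approximates $B^TH^{-1}B$ with spectral bounds of ratio $\kappa$. For $\sqrt\kappa\cos\varphi\ge12$ we find the smallest worst-case convergence factor exactly, together with the unique parameters attaining it. In this range, unlike the symmetric case, the two-parameter GSOR method is never optimal.

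AMS Mathematics Subject Classification: 65F10, 65N22

Key words and phrases: saddle point problems; generalized SOR-like method; complex eigenvalues; optimal parameters; convergence factor

## 1. Introduction

We consider the real linear system

$$\mathcal A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $m\ge n$, and both $A$ and $B^TA^{-1}B$ are nonsingular. Constrained minimization and the Stokes equations give a symmetric $A$, whereas convection, as in the Oseen equations, makes it nonsymmetric. Methods of SOR type use a nonsingular preconditioner $Q\in\mathbb R^{n\times n}$, and their behaviour depends on the spectrum $\Sigma$ of $Q^{-1}B^TA^{-1}B$.

The SOR-like method is due to Golub, Wu and Yuan [6]. Bai, Parlett and Wang [2] added a second parameter. Their GSOR method has the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ when $\Sigma$ is positive and its extreme points have ratio $\kappa$. Feng and Shao [5] studied a method with three effective parameters, gave its convergence conditions for real $\Sigma$ of one sign, and left the optimal parameters open. For such spectra a third parameter is now known to give no gain over GSOR; see Louka and Missirlis [10] and Huang and Wang [9].

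For nonsymmetric $A$, the closest works are by Hadjidimos [7] and by Hadjidimos and Tzoumas [8]. They treat singular problems through a second-order iteration optimized by Manteuffel's ellipse algorithm [11], and [8] reports the equivalence of several optimally relaxed block methods. Ellipses also describe the related momentum method [1]. Bychenkov [3] optimized a three-parameter Arrow–Hurwicz method, which is a different iteration.

We first remove the assumption of real eigenvalues from the theorems of [5] (Theorem 1). This step is a direct use of the Schur–Cohn test, as is done for momentum methods in [14]. We then characterize the spectra for which the method can be made to converge (Theorem 2).

Our main result, Theorem 3, solves the worst-case parameter problem for nonsymmetric $A$ with sector angle at most $\varphi$ and symmetric positive definite $Q$, provided that $\sqrt\kappa\cos\varphi\ge12$. The solution is exact for each such pair $(\kappa,\varphi)$, has two regimes, and is unique. In this range the factor $1-\Theta(\kappa^{-1/2})$ survives up to angles of order $\kappa^{-1/4}$, whereas GSOR loses it beyond angles of order $\kappa^{-1/2}$. We do not determine the optimum when $\sqrt\kappa\cos\varphi<12$.

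Section 2 contains the method, the convergence conditions and the optimal parameters. Section 3 gives two examples.

## 2. The generalized SOR-like method with complex eigenvalues

The method of [5] has the iteration matrix $M=I-\omega(D-rL)^{-1}\mathcal A$, where

$$D=\begin{pmatrix}A&0\\0&hQ\end{pmatrix},\qquad L=\begin{pmatrix}0&0\\-B^T&\alpha Q\end{pmatrix},\qquad h\ne\alpha r.$$

The numbers $h$ and $\alpha$ enter only through $\tau=1/(\alpha r-h)$, and one step reads

$$\begin{aligned}x^{(j+1)}&=(1-\omega)x^{(j)}+\omega A^{-1}(f-By^{(j)}),\\ y^{(j+1)}&=y^{(j)}+\tau Q^{-1}\big[B^T(rx^{(j+1)}+(\omega-r)x^{(j)})-\omega g\big].\end{aligned}\tag{2}$$

The parameters are therefore the real numbers $\omega$, $r$ and $\tau\neq0$. The choice $r=\omega$ is GSOR. The first lemma is the determinant form of [5, Theorem 1].

**Lemma 1.** *With multiplicities counted, $\det(\lambda I-M)=(\lambda-1+\omega)^{m-n}\prod_{\mu\in\Sigma}p_\mu(\lambda)$, where*

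$$p_\mu(\lambda)=(\lambda-1)(\lambda-1+\omega)+\tau\omega\mu(r\lambda-r+\omega).\tag{3}$$

*Proof.* We have

$$(D-rL)(\lambda I-M)=\begin{pmatrix}(\lambda-1+\omega)A&\omega B\\(r\lambda-r+\omega)B^T&(\lambda-1)(h-\alpha r)Q\end{pmatrix}.$$

For $\lambda\ne1-\omega$, compute the determinant by the Schur complement of the leading block and divide by $\det(D-rL)$. The resulting polynomial identity holds for all $\lambda$. □

For a monic quadratic $p$ and a radius $\rho>0$, put

$$P_\pm=p(\pm\rho),\qquad G=2(\rho^2-p(0)),\qquad \Delta=\operatorname{Re}(P_-\bar G)\operatorname{Re}(P_+\bar G)-\big(\operatorname{Im}(P_-\bar P_+)\big)^2.$$

We use the following form of a classical test; see [12].

**Lemma 2.** [Schur–Cohn] *Both roots of $p$ lie in $|\lambda|<\rho$ if and only if $\operatorname{Re}(P_+\bar G)>0$ and $\Delta>0$. If both lie in $|\lambda|\le\rho$, then $\Delta\ge0$, and for real $p$ also $P_+,P_-,G\ge0$.*

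*Proof.* Scale so that $\rho=1$, and let $\lambda_1,\lambda_2$ be the roots. Expansion gives

$$\operatorname{Re}(P_-\bar G)+\operatorname{Re}(P_+\bar G)=4(1-|\lambda_1\lambda_2|^2),\qquad \Delta=4(1-|\lambda_1|^2)(1-|\lambda_2|^2)|1-\lambda_1\bar\lambda_2|^2.$$

If $\Delta>0$, the roots lie on the same side of the unit circle, and both real parts have the sign of $1-|\lambda_1\lambda_2|^2$. The assertions follow. □

**Theorem 1.** *For $z\in\mathbb C$ let*

$$e_1(z)=\operatorname{Re}z+(r-\omega)|z|^2,\qquad e_2(z)=\operatorname{Re}\big[(4-2\omega-\omega(2r-\omega)z)(1+(r-\omega)\bar z)\big].$$

*The method (2) is convergent if and only if*

$$\omega e_1(z)>0,\qquad e_1(z)e_2(z)>(2-\omega)^2(\operatorname{Im}z)^2\qquad\text{for all }z\in\tau\Sigma,\tag{4}$$

*and, in case $m>n$, also $0<\omega<2$.*

*Proof.* For $p=p_\mu$, $\rho=1$ and $z=\tau\mu$ we have

$$P_+=\omega^2z,\qquad P_-=4-2\omega-\omega(2r-\omega)z,\qquad G=2\omega(1+(r-\omega)z).$$

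Hence $\operatorname{Re}(P_+\bar G)=2\omega^3e_1$ and $\Delta=4\omega^4[e_1e_2-(2-\omega)^2(\operatorname{Im}z)^2]$. Apply Lemmas 1 and 2. □

Since $P_++P_-+G=4$, condition (4) for real $z$ says that these three numbers are positive. For $\omega>0$ these are the inequalities (18) and (21) of [5].

We next ask when (4) can be satisfied at all. With $x_+=\max(x,0)$, define

$$N(\Sigma)=\max_{\mu\in\Sigma}(-\operatorname{Re}\mu)_+\cdot\max_{\mu\in\Sigma}(-\operatorname{Re}\mu^{-1})_+ .$$

**Theorem 2.** *Convergent real parameters exist if and only if $N(\Sigma)<1$ or $N(-\Sigma)<1$. They exist with $r=\omega$ if and only if the numbers $\operatorname{Re}\mu$, $\mu\in\Sigma$, are all positive or all negative.*

*Proof.* Suppose that (2) converges, and put $k=r-\omega$. From $|p_\mu(0)|<1$ and (4),

$$\omega(1+k\operatorname{Re}z)>0,\qquad \omega(\operatorname{Re}z^{-1}+k)>0\qquad(z\in\tau\Sigma).$$

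If $\omega k\le0$, the second inequality gives all $\operatorname{Re}z$ one strict sign. If $\omega<0$ and $k<0$, the first does so. In both cases one of $N(\pm\Sigma)$ is zero. If $\omega>0$ and $k>0$, then $-\operatorname{Re}z<1/k$ and $-\operatorname{Re}z^{-1}<k$, so $N(\tau\Sigma)<1$. As $N$ is invariant under positive scaling, both conditions are necessary.

Conversely, if one of $N(\pm\Sigma)$ is less than one, there is a real $\tau_0\neq0$ with $\operatorname{Re}z>-1$ and $\operatorname{Re}z^{-1}>-1$ for all $z\in\tau_0\Sigma$. Fix $\omega\in(0,2)$ so small that $|1-\omega(1+z)|<1$ for these $z$. With $r=\omega+k$ and $\tau=\tau_0/k$,

$$p_\mu(\lambda)=(\lambda-1)(\lambda-1+\omega(1+z))+\omega^2z\lambda/k,\qquad z=\tau_0\mu .$$

As $k\to+\infty$, one root tends to $1-\omega(1+z)$, and the other is $1-\omega k^{-1}(1+z^{-1})^{-1}+O(k^{-2})$. Both lie in the open unit disc for large $k$.

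Finally, $r=\omega=1$ gives the roots $0$ and $1-\tau\mu$. If all $\operatorname{Re}\mu$ have one strict sign, a small $\tau$ of that sign gives convergence. □

We turn to the optimal parameters. For $0<\mu_1<\mu_2$ and $0<\varphi<\pi/2$, let $\mathcal P$ be the class of real triples $(A,B,Q)$, of any dimensions $m>n$, such that $H=(A+A^T)/2$ and $Q$ are symmetric positive definite and

$$\|H^{-1/2}(A-H)H^{-1/2}\|_2\le\tan\varphi,\qquad \mu_1Q\preceq B^TH^{-1}B\preceq\mu_2Q.$$

Let $\mathcal R=\mathcal R(\omega,r,\tau)$ be the supremum over $\mathcal P$ of the spectral radius of $M$. We write

$$\kappa=\frac{\mu_2}{\mu_1},\quad t=\sqrt\kappa,\quad c=\cos\varphi,\quad s=\sin\varphi,\quad d=\frac tc,\quad J(x)=\frac{x+x^{-1}}2,\quad T=J(t).$$

**For the rest of this section we assume $tc\ge12$.** Multiplying $Q$ and $\tau$ by the same positive number does not change (2). In the lemmas we may therefore normalize so that $c\sqrt{\mu_1\mu_2}=1$, that is, $\mu_1=1/(tc)$ and $\mu_2=d$.

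The next lemma is a field-of-values argument of the kind used in [4].

**Lemma 3.** *For every member of $\mathcal P$,*

$$\Sigma\subset\Omega:=\{\mu:\ \operatorname{Re}\mu\ge1/d,\ \operatorname{Re}\mu^{-1}\ge1/d,\ |\arg\mu|\le\varphi\}.$$

*Each of the points $1/d$, $d$ and $xe^{i\varphi}$, $1/t\le x\le t$, belongs to $\Sigma$ for some member of $\mathcal P$.*

*Proof.* The matrix $H^{1/2}A^{-1}H^{1/2}$ is normal, with eigenvalues $e^{i\phi}\cos\phi$, $|\phi|\le\varphi$. An eigenvalue $\mu=y^*B^TA^{-1}By/(y^*Qy)$ is thus a convex combination of points $\chi e^{i\phi}\cos\phi$, where

$$\chi=y^*B^TH^{-1}By/(y^*Qy)\in[\mu_1,\mu_2].$$

These points lie in the convex set $\Omega$.

For the second assertion, take $A=\begin{pmatrix}1&\tan\varphi\\-\tan\varphi&1\end{pmatrix}\oplus(1)$ and $Q=I/\chi$ with $\chi\in[\mu_1,\mu_2]$. Let $B$ consist of the first column, the third column, or the first two columns of $I_3$. Then $\Sigma$ is $\{\chi c^2\}$, $\{\chi\}$ or $\{\chi ce^{\pm i\varphi}\}$, respectively. □

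The optimal parameters will come from an ellipse in the variable $\zeta=(\mu-1)/(\mu+1)$. For $\mu=xe^{i\phi}$, $X=J(x)$ and $Y=\cos\phi$,

$$(\operatorname{Re}\zeta)^2=\frac{X^2-1}{(X+Y)^2},\qquad(\operatorname{Im}\zeta)^2=\frac{1-Y^2}{(X+Y)^2}.$$

So $\zeta$ lies in the ellipse $(\operatorname{Re}\zeta/\gamma)^2+(\operatorname{Im}\zeta/\delta)^2\le1$ exactly when

$$\Phi(X,Y):=(X+Y)^2-\frac{X^2-1}{\gamma^2}-\frac{1-Y^2}{\delta^2}\ge0.$$

Call a pair with $0<\gamma<1$ and $\delta>0$ *admissible* if $\Phi(1,c)\ge0$ and $\Phi(T,c)\ge0$. Equivalently,

$$\delta\ge\delta_0:=\tan\frac\varphi2,\qquad\frac{\xi^2}{\gamma^2}+\frac{\eta^2}{\delta^2}\le1,\qquad\text{where }\ \xi=\frac{\sqrt{T^2-1}}{T+c},\quad\eta=\frac s{T+c}.\tag{5}$$

The equation $\rho=\gamma+\delta\sqrt{1-\rho^2}$ has exactly one root in $(0,1)$, namely

$$\rho(\gamma,\delta)=\frac{\gamma+\delta\sqrt{1+\delta^2-\gamma^2}}{1+\delta^2}.\tag{6}$$

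It increases strictly in both arguments. Let $\rho_1$ be the unique root in $(0,1)$ of

$$\rho_1^{2/3}=\xi^{2/3}+\eta^{2/3}(1-\rho_1^2)^{1/3},\tag{7}$$

and define

$$\delta_1=\Big(\frac{\eta^2\rho_1}{\sqrt{1-\rho_1^2}}\Big)^{1/3},\quad\delta_*=\max(\delta_0,\delta_1),\quad\gamma_*=\frac{\xi\delta_*}{\sqrt{\delta_*^2-\eta^2}},\quad\rho_*=\rho(\gamma_*,\delta_*).\tag{8}$$

Without the constraint $\delta\ge\delta_0$, the following lemma is the classical problem of the best ellipse through one point; compare [11, 13].

**Lemma 4.** *The pair $(\gamma_*,\delta_*)$ is the unique admissible pair minimizing (6). It satisfies $\Phi(T,c)=0$ and $\delta_*\le\gamma_*$.*

*Proof.* The second condition in (5) says that $\delta>\eta$ and $\gamma\ge\psi(\delta):=\xi\delta/\sqrt{\delta^2-\eta^2}$. The function $\psi$ is decreasing and strictly convex. Put $\sigma_1=\sqrt{1-\rho_1^2}$ and $\gamma_1=(\xi^2\rho_1)^{1/3}$. By (7),

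$$\gamma_1=\psi(\delta_1),\qquad\gamma_1+\sigma_1\delta_1=\rho_1,\qquad\psi'(\delta_1)=-\frac{\eta^2\gamma_1^3}{\xi^2\delta_1^3}=-\sigma_1.$$

Thus $\psi(\delta)+\sigma_1\delta>\rho_1$ for $\delta\ne\delta_1$, and $\delta_1$ is the unique minimizer of $\rho(\psi(\delta),\delta)$.

Let $\delta_1<\delta<\delta'$ and $\rho'=\rho(\psi(\delta'),\delta')$. The strictly convex function $\psi(y)+y\sqrt{1-\rho'^2}$ is at most $\rho'$ at $\delta_1$ and $\delta'$, so it is less than $\rho'$ at $\delta$. Hence $\rho(\psi(\delta),\delta)$ increases strictly for $\delta\ge\delta_1$. This proves everything except $\delta_*\le\gamma_*$.

If $\delta_*=\delta_0$, that inequality follows from

$$\psi(\delta_0)^{-2}=1+\frac{2c}{T+1}<1+\frac{2c}{1-c}=\delta_0^{-2}.\tag{9}$$

Suppose next that $\delta_1>\gamma_1$. Then $\sigma_1<\eta^2/\xi^2$, and (7) gives $\rho_1^2<(\xi^2+\eta^2)^3/\xi^4$. From $\rho_1^2+\sigma_1^2=1$ we obtain $\xi^2-\eta^2<(\xi^2+\eta^2)^2$. This reads $T^2-1-s^2<(T-c)^2$, or $cT<1$, which contradicts $tc\ge12$. □

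**Lemma 5.** *For $\omega=1-\gamma_*\rho_*$, $r=\omega^2/(1-\rho_*^2)$ and $\tau=1/r$ we have $\mathcal R=\rho_*$.*

*Proof.* We omit the stars. The eigenvalue $1-\omega=\gamma\rho$ lies in $(0,\rho)$, and

$$p_\mu(\lambda)=(\lambda-1)(\lambda-\gamma\rho)+\mu\big[(1-\gamma\rho)\lambda-\rho(\rho-\gamma)\big].$$

It follows that $P_\pm=\rho(1\mp\rho)(1+\mu)(\gamma\pm\zeta)$ and $G=2\rho(\rho-\gamma)(1+\mu)$, so

$$\Delta=4\rho^4(1-\rho^2)^2|1+\mu|^4\big[\gamma^2\delta^2-\delta^2(\operatorname{Re}\zeta)^2-\gamma^2(\operatorname{Im}\zeta)^2\big].$$

By Lemma 2 and continuity, both roots lie in $|\lambda|\le\rho$ whenever $\Phi(X,Y)\ge0$.

Let $\mu=xe^{i\phi}\in\Omega$. Then $Y\ge c$ and $Y\ge c\max(x,1/x)/t$. The function $\Phi$ is concave in $X$ and increasing in $Y\geq0$. If $X\le T$, admissibility gives $\Phi(X,Y)\ge\Phi(X,c)\ge0$. If $X>T$, then $\max(x,1/x)/t\ge X/T$, and

$$\Phi(X,Y)\ge\Phi\Big(X,\frac{cX}T\Big)=\frac{X^2}{T^2}\Phi(T,c)+\Big(\frac1{\delta^2}-\frac1{\gamma^2}\Big)\Big(\frac{X^2}{T^2}-1\Big)\ge0.$$

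So $\mathcal R\le\rho$. Equality follows from Lemmas 2 and 3, since $\Delta=0$ at $\mu=te^{i\varphi}$. □

It remains to show that every other triple is worse. For $0<\rho<1$ we write

$$\varepsilon=\frac{1-\rho}{1+\rho},\qquad q=\varepsilon d,\qquad K=\varepsilon d^2.$$

Each $w\in(1,1/\varepsilon)$ defines a pair with $\rho(\gamma,\delta)=\rho$ by

$$\gamma=\frac{w-1}{w+1},\qquad\delta=\frac{1-\varepsilon w}{\sqrt\varepsilon\,(w+1)}.\tag{10}$$

With $W=J(w)$ we have $\gamma^2=(W-1)/(W+1)$, and therefore

$$(W-1)\Phi(X,c)=2(cW-X)(X+c)-(W+1)\Gamma,\tag{11}$$

where

$$\Gamma=s^2\Big(\frac{\gamma^2}{\delta^2}-1\Big)=\frac{(1-\varepsilon)s^2(\varepsilon w^2-1)}{(1-\varepsilon w)^2}.$$

**Lemma 6.** *Let $\mathcal R(\omega,r,\tau)\le\rho$ and $K>1$. Then $\varepsilon\le1/d$, and there are $u,v>0$, $0<a\le1/d$ and $b\ge d$ with $ub+va=2\rho(1+\rho)$ such that, for $p=p_\mu$,*

$$P_-=u(b-\mu),\qquad P_+=\varepsilon v(\mu-a),\qquad G=G(\mu)=G_0+G_1\mu,$$

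*where $G_0=va-\varepsilon ub$ and $G_1=u-\varepsilon v=2\tau\omega(r-\omega)$. Moreover $G(d)\ge0$, $G(1/d)\ge0$, and for $1/t\le x\le t$,*

$$|G(xe^{i\varphi})|^2\big[(a+b)cx-x^2-ab\big]\ge(1-\varepsilon)(\varepsilon b-a)(u+v)(ub+va)s^2x^2>0.\tag{12}$$

*Proof.* Write $P_-=u_0-u\mu$ and $P_+=\varepsilon(v\mu-v_0)$. From (3),

$$u_0=(1+\rho)(\rho+1-\omega),\qquad v_0=(1+\rho)(\rho-1+\omega),\qquad G=v_0-\varepsilon u_0+(u-\varepsilon v)\mu,$$

and $u-\varepsilon v=2\tau\omega(r-\omega)$. Since $m>n$, we have $|1-\omega|\le\rho$. Thus $u_0,v_0\ge0$, and their sum is $2\rho(1+\rho)$.

By Lemmas 2 and 3, $P_\pm$ and $G$ are nonnegative at $1/d$ and $d$. Hence $v\ge dv_0$ and $u_0\ge du$. The inequality $G(1/d)\ge0$ then gives

$$(1-\varepsilon)v_0\ge(K-1)u_0/d^2,$$

so $v_0,v>0$. The inequality $G(d)\ge0$ gives $du\ge\varepsilon u_0+(K-1)v_0$. So $u,u_0>0$ and

$$(1-\varepsilon)u_0\ge(K-1)v_0.$$

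Multiplying the two displayed inequalities yields $d(1-\varepsilon)\ge K-1$, that is, $\varepsilon\le1/d$. Put $a=v_0/v$ and $b=u_0/u$.

Now use the identity

$$\operatorname{Re}(P_-\bar G)\operatorname{Re}(P_+\bar G)=|G|^2\operatorname{Re}(P_-\bar P_+)-\operatorname{Im}(P_-\bar G)\operatorname{Im}(P_+\bar G).$$

The imaginary parts of $P_-\bar G$, $P_+\bar G$ and $P_-\bar P_+$ equal $\operatorname{Im}\mu$ times $-uG(b)$, $\varepsilon vG(a)$ and $-\varepsilon uv(b-a)$, respectively. Therefore

$$\frac\Delta{\varepsilon uv}=|G|^2\big[(a+b)\operatorname{Re}\mu-|\mu|^2-ab\big]-\big[\varepsilon uv(b-a)^2-G(a)G(b)\big](\operatorname{Im}\mu)^2.$$

Substitute $G(a)=(1-\varepsilon)va-(\varepsilon b-a)u$ and $G(b)=(1-\varepsilon)ub-(\varepsilon b-a)v$. The last bracket becomes $(1-\varepsilon)(\varepsilon b-a)(u+v)(ub+va)$, which is positive because $\varepsilon b/a\ge K>1$. Thus (12) follows from $\Delta\ge0$ at $\mu=xe^{i\varphi}$. □

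We distinguish two cases, according to whether

$$G_0>0,\qquad G_1>0,\qquad 1/t\le G_0/G_1\le t\tag{13}$$

holds or fails. In the first case the parameters can be symmetrized.

**Lemma 7.** *In the situation of Lemma 6, assume (13). Then $w=\sqrt{b/a}$ lies in $(1,1/\varepsilon)$ and the pair (10) is admissible. If this pair has $\Phi(T,c)=0$, then $ab=1$ and $G_0=G_1$.*

*Proof.* From $va>\varepsilon ub>\varepsilon^2vb$ we get $\varepsilon w<1$. Also $w\ge d$, so $\Gamma>0$. Since $u^2b+v^2a\ge2uv\sqrt{ab}$,

$$(u+v)(ub+va)\ge uva(1+w)^2,\qquad G_0G_1\le uva(1-\varepsilon w)^2.$$

Put $\ell=G_0/G_1$. Then $|G(xe^{i\varphi})|^2=2G_0G_1x\,(J(x/\ell)+c)$, and the bracket in (12) equals $2x\sqrt{ab}\,(cW-J(x/\sqrt{ab}))$. Hence (12) implies

$$cW\ge J\big(x/\sqrt{ab}\big)+\frac{(W+1)\Gamma}{2(J(x/\ell)+c)}\qquad(1/t\le x\le t).\tag{14}$$

Taking $x=\ell$ and using $J\ge1$ and (11), we obtain $\Phi(1,c)\ge0$.

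Next, average (14) over $x=t$ and $x=1/t$. The mean of $J(x/\sqrt{ab})$ is $TJ(\sqrt{ab})\ge T$. With $Z=J(\ell)\in[1,T]$, the mean of $1/(J(x/\ell)+c)$ is $(TZ+c)/\Pi$, where $\Pi=T^2+Z^2-1+2cTZ+c^2$. This is at least $1/(T+c)$, because $T\ge6$ and

$$(TZ+c)(T+c)-\Pi=(Z-1)(T^2-cT-Z-1).$$

By (11), $\Phi(T,c)\ge0$, with strict inequality unless $ab=1$ and $\ell=1$. □

**Lemma 8.** *In the situation of Lemma 6, if (13) fails, then*

$$(1-\varepsilon)s^2(K^2-1)\le c(1-q^2)^3.\tag{15}$$

*Proof.* We use only (12), the inequalities $G(d^{\pm1})\ge0$, and the bounds on $a,b,u,v,\varepsilon$. These are preserved by the substitution

$$(a,b,u,v,x)\mapsto(1/b,\,1/a,\,va,\,ub,\,1/x),$$

which interchanges $G_0$ and $G_1$. So assume $G_0\ge G_1$. Since $G\not\equiv0$ and $G(d)\ge0$, we have $G_0>0$. The failure of (13) then means $G_1<G_0/t$.

The conditions used are homogeneous in $(u,v)$, so we may take $va=1$. Put

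$$V=ub,\qquad\theta=1-d/b\in[0,1),\qquad k=\varepsilon b/a\ge\frac K{1-\theta},\qquad F=1-q^2=1-\varepsilon K.$$

Then $G_0=1-\varepsilon V<1$ and $G_1=(V-k)/b$. At $x=t=cd$ the bracket in (12) is $t^2(b/d-1)-a(b-ct)\le t^2\theta/(1-\theta)$. Also $(\varepsilon b-a)(u+v)\ge k-1$. Thus

$$(1-\varepsilon)s^2(K-1+\theta)(1+V)\le\theta\,|G(te^{i\varphi})|^2.\tag{16}$$

*Case $G_1\ge0$.* Here $(1-\theta)V\ge K$, so $G_0^2\le1-\varepsilon$. Also $|G(te^{i\varphi})|^2\le2(1+c)G_0^2$. Multiply (16) by $1-\theta$ and use $(K-1+\theta)(K+1-\theta)\ge K^2-1+2\theta(1-\theta)$. This gives

$$(1-\varepsilon)s^2(K^2-1)\le2\theta(1-\theta)\big[(1+c)G_0^2-(1-\varepsilon)s^2\big]\le4c\,\theta(1-\theta)G_0^2.$$

Furthermore $(1-\theta)G_0\le F-\theta$, which with $G_0<1$ implies $G_0\le F$. Hence $\theta(1-\theta)G_0^2\le\theta(F-\theta)F\le F^3/4$, and (15) follows.

*Case $G_1<0$.* Now $|G(te^{i\varphi})|^2=s^2G_0^2+c^2G(d)^2\le G_0^2$. The inequality $G(d)\ge0$ gives $(1-\theta)V\ge K-G_0$. Therefore

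$$(1-\theta)(1+V)\ge K-\theta,\qquad(1-\theta)G_0\le F+\varepsilon G_0-\theta.$$

With $F'=F/(1-\varepsilon)$, the second inequality yields first $G_0\le F'$ and then $(1-\theta)G_0\le F'-\theta$. As before, $\theta(1-\theta)G_0^2\le F'^3/4$. Since $(K-1+\theta)(K-\theta)=K(K-1)+\theta(1-\theta)$, inequality (16) gives

$$(1-\varepsilon)s^2K(K-1)\le\theta(1-\theta)\big[G_0^2-(1-\varepsilon)s^2\big]\le(c^2+\varepsilon s^2)F'^3/4.$$

From $\varepsilon\le c/t\le c/12$ we have $c^2+\varepsilon s^2\le c$ and $F'^3\le2F^3$. Together with $K^2-1\le2K(K-1)$, this proves (15). □

**Lemma 9.** *If $\rho\in(0,1)$ satisfies $K\ge1$, $q<1$ and (15), then $\rho>\rho_*$.*

*Proof.* We have $d\ge12/c^2$, so $K=qd\ge12q$ and $(1+q)^3\le1+7q\le1+K$. Thus (15) gives the first of the inequalities

$$(1-\varepsilon)s^2(K-1)\le c(1-q)^3,\qquad(1-\varepsilon)s^2\le(1-q)^3.\tag{17}$$

The second follows from the first if $K\ge2$. If $K<2$, then $q<c^2/6$, and it follows from $s^2\le1-3q$. As $\varepsilon\le q$, we also have $s^2\le1-q$.

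Put $z=1+c(1-q)/5$, $Z=1+(1-q)/5$ and $w=dz$. Then

$$1<z\le Z\le\tfrac65,\qquad z^2-1\le c(Z^2-1),\qquad1-\varepsilon w\ge1-qZ=(1-q)(Z-\tfrac15)>0.$$

Since $\varepsilon w^2-1=(K-1)z^2+z^2-1$, the bounds (17) yield

$$\Gamma\le c(1-q)\frac{2Z^2-1}{(Z-1/5)^2}\le\frac{47}{25}\,c(1-q).$$

The last step holds because the quotient increases on $[1,6/5]$.

On the other hand, $W\ge d/2\ge6/c^2$ gives

$$\frac{2(cW-1)(1+c)}{W+1}\ge2c\,\frac{(1+c)(6-c)}{6+c^2}\ge2c>\Gamma.$$

Moreover,

$$2(cW-T)=t(z-1)-\frac{z-1+s^2}{tz}\ge(1-q)\Big(\frac{tc}5-\frac6{5t}\Big)\ge\frac{23}{10}(1-q),$$

$$\frac{T+c}{W+1}=\frac{c\,(t+2c+1/t)}{tz+2c+c^2/(tz)}\ge\frac cz\ge\frac{5c}6.$$

The product of these two quantities is at least $\frac{23}{12}c(1-q)>\Gamma$. By (11), the pair (10) has $\Phi(1,c)>0$ and $\Phi(T,c)>0$. It is admissible and differs from $(\gamma_*,\delta_*)$, so Lemma 4 gives $\rho>\rho_*$. □

We can now prove the main result, which we state without the normalization.

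**Theorem 3.** *Let $0<\varphi<\pi/2$, $\kappa=\mu_2/\mu_1$ and $\sqrt\kappa\cos\varphi\ge12$. Define $\gamma_*$ and $\delta_*$ by (5), (7) and (8). Then*

$$\min_{\omega,r\in\mathbb R,\ \tau\in\mathbb R\setminus\{0\}}\mathcal R(\omega,r,\tau)=\rho_*=\frac{\gamma_*+\delta_*\sqrt{1+\delta_*^2-\gamma_*^2}}{1+\delta_*^2}.$$

*The minimum is attained at exactly one triple, given by*

$$\omega=1-\gamma_*\rho_*,\qquad r=\frac{\omega^2}{1-\rho_*^2},\qquad\frac1\tau=\alpha r-h=r\sqrt{\mu_1\mu_2}\,\cos\varphi.\tag{18}$$

*Proof.* By Lemma 5, the triple (18) has $\mathcal R=\rho_*$. It suffices to show that at most one triple has $\mathcal R\le\rho_*$.

Lemma 9 applies to the radius with $\varepsilon=1/d^2$, for which $K=1$. That radius therefore exceeds $\rho_*$, so $K>1$ when $\rho=\rho_*$.

Now take $\rho=\rho_*$ and a triple with $\mathcal R\le\rho_*$, and apply Lemma 6. If (13) failed, Lemma 8 would give (15), and hence $q<1$. Lemma 9 would then give the contradiction $\rho_*>\rho_*$. So (13) holds.

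The admissible pair of Lemma 7 has the value $\rho_*$, so by Lemma 4 it is $(\gamma_*,\delta_*)$ and has $\Phi(T,c)=0$. Consequently

$$b=\frac1a=\frac{1+\gamma_*}{1-\gamma_*},\qquad v(a+\varepsilon)=u(1+\varepsilon b),\qquad ub+va=2\rho_*(1+\rho_*).$$

These equations determine $a,b,u,v$. They therefore determine $p_\mu(\pm\rho_*)$, and so the monic quadratic $p_\mu$, for all $\mu$. By (3) this fixes $\omega$, $\tau\omega^2$ and $\tau\omega r$. Since $|1-\omega|\le\rho_*<1$, we have $\omega\ne0$, and the triple is determined. □

**Corollary 1.** *Under the assumptions of Theorem 3, with an absolute constant in the $O$-term,*

$$1-\rho_*=\frac{8\cos^2\varphi\,\big(1+O(\kappa^{-1/2})\big)}{\kappa\Big(\tan\frac\varphi2+\sqrt{\tan^2\frac\varphi2+4\kappa^{-1/2}\cos\varphi}\Big)^2}.\tag{19}$$

*Every triple with $r=\omega$ satisfies $\mathcal R>\rho_*$ and*

$$1-\mathcal R\le\frac{7\cos^2\varphi}{3\kappa\sin\varphi}.\tag{20}$$

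*Proof.* The ellipse in Lemma 5 contains the image of $\mu=d$, so $\gamma_*\ge\gamma_-:=(d-1)/(d+1)$. With $\gamma_+=\psi(\delta_0)$ from (9),

$$\rho(\gamma_-,\delta_0)\le\rho_*\le\rho(\gamma_+,\delta_0),\qquad1-\gamma_\pm=\frac{2c}t\big(1+O(1/t)\big).$$

For $\rho=\rho(\gamma,\delta)$ we have $\sqrt\varepsilon=(1-\gamma)/(\delta+\sqrt{\delta^2+1-\gamma^2})$ and $1-\rho=2\varepsilon/(1+\varepsilon)$. This gives (19).

The triple (18) has $r-\omega=\omega\rho_*(\rho_*-\gamma_*)/(1-\rho_*^2)>0$, so no triple with $r=\omega$ is optimal.

To prove (20), we may assume $\rho:=\mathcal R<1$. If $K>1$, Lemma 8 applies because $G_1=0$, and it gives $K^2s^2\le s^2+\frac{12}{11}c<(7/6)^2$. The bound $Ks\le7/6$ is trivial if $K\le1$. Finally, $1-\rho\le2\varepsilon=2Kc^2/\kappa$. □

As $\varphi\to0$ with $\kappa$ fixed, $\rho_*$ tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and (18) tends to the optimal GSOR parameters of [2]. For $\varphi=\kappa^{-1/4}$, formula (19) is still of order $\kappa^{-1/2}$, while the bound (20) for GSOR is of order $\kappa^{-3/4}$. The gain from the third parameter is thus unbounded, although each step needs the same two solves.

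## 3. Numerical examples

The figures below are evaluations of the formulas of Section 2, not measured iteration counts.

In the first example, $A=I_4$, the matrix $B$ consists of the first three columns of $I_4$, and $Q^{-1}=(1)\oplus\begin{pmatrix}-1&2\\-2&-1\end{pmatrix}$. Then $\Sigma=\{1,-1\pm2i\}$ has the origin inside its convex hull, and GSOR converges for no choice of parameters. However, $N(\Sigma)=1/5$, so Theorem 2 applies.

Take $\omega=1/2$, $r=9/2$, $\alpha=0$ and $h=-10$. At $z=0.1$ we have $e_1=0.14$ and $e_2=3.605$. At $z=-0.1\pm0.2i$ we have $e_1=0.1$ and $e_1e_2=0.1375>0.09$. Hence (2) converges by Theorem 1.

The second example is the class $\mathcal P$. Table 1 lists the optimal parameters and compares $1-\rho_*$ with the bound (20), which no GSOR parameters can exceed. Both regimes in (8) occur.

**Table 1.** Optimal parameters and worst-case rates (rounded).

| $\kappa$ | $\varphi$ | $\delta_*$ | $\omega$ | $r$ | $1-\rho_*$ | GSOR bound (20) |
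|---|---|---|---|---|---|---|
| $400$ | $0.1$ | $\delta_1$ | $0.142$ | $0.165$ | $6.33\cdot10^{-2}$ | $5.8\cdot10^{-2}$ |
| $400$ | $\pi/6$ | $\delta_0$ | $0.0878$ | $0.208$ | $1.87\cdot10^{-2}$ | $8.8\cdot10^{-3}$ |
| $10^4$ | $0.1$ | $\delta_0$ | $0.0302$ | $0.0401$ | $1.14\cdot10^{-2}$ | $2.3\cdot10^{-3}$ |
| $10^8$ | $0.01$ | $\delta_0$ | $3.22\cdot10^{-4}$ | $4.25\cdot10^{-4}$ | $1.22\cdot10^{-4}$ | $2.3\cdot10^{-6}$ |

The third parameter, which is redundant for real spectra of one sign, therefore both enlarges the set of solvable problems and improves the worst-case rate for nonsymmetric ones. The constant $12$ in Theorem 3 has not been optimized, and the optimum below this threshold remains open.
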